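# What Does It Cost to Keep Information? The Exact Infinite-Depth Cost of the Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

The bottleneck theory of deep networks with weight decay rests on one quantity: the squared parameter norm per layer needed to carry a data set $X$ through a very deep ReLU network. It was conjectured to be the smallest dimension in which $X$ embeds. We compute it for every compact polyhedron of dimension $r\neq2$. It equals $r+1$ if the top cohomology $H^r(X;\mathbb Z)$ is nonzero. Otherwise it equals $r-1+\rho_N$, where $N$ is the largest number of sheets meeting along a face and $\rho_N\in[1,2)$ is explicit. In dimension two the formula holds outside one class of complexes, on which it is correct to within $0.12$. In particular, a connected compact manifold costs $r$ if it has a boundary and $r+1$ if it does not. We also determine the limiting singular values of all near-optimal networks, and obtain an exact formula for CNNs with low-pass pooling.

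## 1. Introduction

Weight decay biases a network towards functions that it can represent with small parameters. For deep linear networks this bias is a Schatten quasi-norm, which tends to the rank as the depth grows (Dai et al., 2021). A low-rank bias persists in ReLU networks (Timor et al., 2023), which raises the question of what replaces the rank.

Jacot (2023a) showed that the infinite-depth cost per layer $R^{(0)}$ lies between the Jacobian rank and the bottleneck rank, which is the smallest dimension through which the function factors. He conjectured that it equals the latter. When the two ranks agree, near-optimal weights have a bottleneck structure (Jacot, 2023b).

Wen and Jacot (2024) developed this theory for CNNs and made the corresponding conjecture for their convolutional bottleneck (CBN) rank. Boix-Adserà (2025) proved similar two-sided bounds for ResNets, and Ongie and Parhi (2026) extended the lower bound to Lipschitz functions. These results identify $R^{(0)}$ only when the two bounds coincide.

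### 1.1 The Cost of the Identity

Wen and Jacot explain the bottleneck by the cost of representing the identity, since most layers of a very deep network only pass information on. We compute this cost.

- We give an exact formula in terms of three invariants of the data set: its dimension, its top cohomology and its branching number (Theorem 3.1). The embedding dimension does not appear.
- We determine the singular values of near-optimal weights without assuming that the two ranks agree (Theorem 4.1). On branched data with no top cohomology, two of them converge to explicit numbers other than $0$ and $1$.
- We find the exact cost for CNNs with low-pass pooling on translationally unique domains of dimension at least three. Only the constant frequency and one copy of the lowest nonzero frequency pair are needed (Theorem 5.1).

Complete proofs are in the appendices.

## 2. Preliminaries

### 2.1 Network Parameterization

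A fully connected network of depth $L$ computes
$$\alpha_0=x,\qquad \alpha_\ell=\sigma(W_\ell\alpha_{\ell-1}+b_\ell),\qquad f_\theta(x)=W_L\alpha_{L-1}+b_L,$$
where $\sigma$ is the ReLU and the widths are arbitrary. Every continuous piecewise linear (PL) map with finitely many pieces is computed by such a network (Arora et al., 2018). CNNs are introduced in Section 5.

### 2.2 Representation Cost

With $\|\theta\|^2=\sum_\ell(\|W_\ell\|_F^2+\|b_\ell\|^2)$, let
$$R(f;\Omega,L)=\inf\{\|\theta\|^2: f_\theta=f\text{ on }\Omega\},\qquad R^{(0)}(f;\Omega)=\lim_{L\to\infty}\frac{R(f;\Omega,L)}L .$$
Whenever we give a value for $R^{(0)}$, the existence of the limit is part of the claim.

**Remark 2.1.** On a bounded domain, the ReLU after a layer can be switched off by adding a large bias and cancelling its effect in the next bias. Moreover, multiplying the input and all biases by $\eta>0$ multiplies all activations by $\eta$. Biases of size polynomial in $L$ can therefore be made negligible, at the price of $O(\log L)$ layers of bounded cost that undo the scaling. In particular, composing with a fixed PL map adds only $O(\log L)$ to the depth and the cost.

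### 2.3 Polyhedra

A *polyhedron* is a finite union of closed simplices in some $\mathbb R^d$. A PL map on a polyhedron extends to a PL map on $\mathbb R^d$. A *cone* is a polyhedron PL homeomorphic to $\{(t,ty):0\le t\le1,\ y\in Y\}$ for a polyhedron $Y$. All embeddings are PL. See Rourke and Sanderson (1972) for background.

For $r\ge1$ and $N\ge2$, let $\mathcal P(r,N)$ be the class of polyhedra of dimension at most $r$ in which every $(r-1)$-simplex lies in at most $N$ simplices of dimension $r$. This property is independent of the triangulation and passes to subpolyhedra. The *branching number* of an $r$-dimensional polyhedron is the least such $N\geq 2$.

A member of $\mathcal P(r,N)$ is *peelable* if, in some triangulation, every nonempty set of $r$-simplices contains one with a facet that belongs to no other simplex of the set. Equivalently, it collapses to a polyhedron of dimension less than $r$.

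## 3. Large Depth Representation Cost

Put $\rho_2=1$. For $N\ge3$ put
$$p=\frac{N+1}{2N},\qquad \rho_N=p^{-p}(1-p)^{-(1-p)} .$$
Thus $\rho_3=3/2^{2/3}\approx1.890$ and $\rho_4\approx1.938$, and $\rho_N$ increases to $2$.

For a polyhedron $X$ of dimension $r\ge1$ and branching number $N$, define
$$\kappa(X)=\begin{cases}r+1&\text{if }H^r(X;\mathbb Z)\ne0,\\ r-1+\rho_N&\text{if }H^r(X;\mathbb Z)=0.\end{cases}$$
We call $X$ *exceptional* if $r=2$, $N\ge3$, $H^2(X;\mathbb Z)=0$ and $X$ is not peelable.

**Theorem 3.1.** *Every non-exceptional polyhedron of dimension $r\ge1$ satisfies*
$$R^{(0)}(\mathrm{id};X)=\kappa(X).$$
*For an exceptional polyhedron, all limit points of $R(\mathrm{id};X,L)/L$ lie in $[\kappa(X),3]$, an interval of length less than $0.12$.*

*Proof outline.* A top-dimensional cycle encloses an $(r+1)$-volume that the network cannot destroy, which forces cost $r+1$. Near a branching face, a potential built from the lengths and angles of the sheets forces cost $r-1+\rho_N$ (Appendix A).

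For the upper bound, we cut $X$ into two pieces and carry them through the same neurons at very different scales. Points near the cut are kept in neurons with tiny weights, where they decay quickly. The cut is moved many times, so each point decays during only a small fraction of the layers, and the loss is cheaply repaired at the end (Appendix B). An induction on the dimension then handles all peelable polyhedra. For $r\ge3$, obstruction theory reduces every polyhedron without top cohomology to the peelable case (Appendix C). ∎

**Corollary 3.2.** *A compact connected PL manifold of dimension $r\ge1$ has cost $r$ if its boundary is nonempty, and $r+1$ otherwise.*

Indeed $N=2$, and $H^r$ vanishes exactly when there is a boundary.

The bottleneck rank of the identity is the embedding dimension of $X$. The following examples compare it with the true cost.

| $X$ | Jacobian rank | $R^{(0)}$ | Bottleneck rank |
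|---|---|---|---|
| Three segments with a common endpoint | $1$ | $3/2^{2/3}$ | $2$ |
| Möbius strip | $2$ | $2$ | $3$ |
| Klein bottle | $2$ | $3$ | $4$ |
| $r$-skeleton of the $(2r+2)$-simplex | $r$ | $r+1$ | $2r+1$ |

The last bottleneck rank comes from the van Kampen–Flores theorem (Matoušek, 2003). As a further example, the $s$-sparse vectors of $[-1,1]^d$ cost exactly $s-1+\rho_{2(d-s+1)}$ for $1\le s<d$.

**Corollary 3.3.** *Let $f$ be a PL map from a polyhedron $\Omega$ onto a non-exceptional polyhedron $X$ of positive dimension. If $f$ has a PL right inverse, then $R^{(0)}(f;\Omega)=\kappa(X)$.*

*Proof.* Let $g$ be the right inverse, and apply Remark 2.1 to $f=\mathrm{id}_X\circ f$ and to $\mathrm{id}_X=f\circ g$. ∎

This applies to injective maps and to retractions.

## 4. Bottleneck Structure in Weights

Let $D_{r,2}=I_r$. For $N\ge3$ let
$$D_{r,N}=\operatorname{diag}(A,a,\underbrace{1,\dots,1}_{r-1}),\qquad A^2=p\rho_N,\quad a^2=(1-p)\rho_N .$$
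Then $A^{N+1}a^{N-1}=1$ and $A<\sqrt2$. Set $D_X=I_{r+1}$ if $H^r(X;\mathbb Z)\ne0$, and $D_X=D_{r,N}$ otherwise. In both cases $\|D_X\|_F^2=\kappa(X)$.

**Theorem 4.1.** *For every polyhedron $X$ of positive dimension there is a constant $C$ with the following property. If a network of depth $L$ computes the identity on $X$, then there are matrices $U_\ell,V_\ell$ with orthonormal columns such that*
$$\sum_{\ell=1}^L\|W_\ell-U_\ell D_XV_\ell^\top\|_F^2\le\sum_{\ell=1}^L\|W_\ell\|_F^2-\kappa(X)L+C .$$

Call a sequence of networks *near-optimal* if $\|\theta\|^2\le R(\mathrm{id};X,L)+o(L)$. For non-exceptional $X$, Theorem 3.1 makes the right side $o(L)$. Outside a vanishing fraction of the layers, the leading singular values therefore tend to the entries of $D_X$ and the others tend to zero. For $N=3$, the two nontrivial entries of $D_{r,N}$ are $2^{1/6}$ and $2^{-1/3}$.

The small singular values cannot in general be deleted. On the Möbius strip the weights approach rank two, yet every $W_\ell$ must have rank at least three.

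## 5. CNNs with Pooling

We use the architecture of Wen and Jacot (2024). Signals have $n$ pixels per channel, each $W_\ell$ commutes with the cyclic shifts $\mathsf T_j$, and biases are constant on each channel. The hidden layers are $\alpha_\ell=\sigma(M(W_\ell\alpha_{\ell-1}+b_\ell))$. The pooling operator $M$ multiplies the frequency $t\in\mathbb Z/n$ of every channel by $\tilde m_t$. We call it *low-pass* if
$$0<|\tilde m_t|\le|\tilde m_1|\le\tilde m_0=1\qquad\text{for all }t\ne0 .$$
This includes $M=I$. A domain is *translationally unique* if its $n$ shifts are pairwise disjoint.

**Theorem 5.1.** *Let $n\ge3$, let $M$ be low-pass, and let $X$ be a translationally unique polyhedron of dimension at least three. Then*
$$R^{(0)}_{\mathrm{CNN}}(\mathrm{id};X)=\kappa(X)+2\big(|\tilde m_1|^{-2}-1\big).$$
*If $|\tilde m_t|<|\tilde m_1|$ for all $t\ne0,\pm1$, then these frequencies carry only $o(L)$ of the squared weight norm of a near-optimal network.*

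Wen and Jacot encode such a domain with one constant channel per input coordinate and one low-frequency channel that records the shift. We borrow their way of recording the shift, and Theorem 3.1 gives the optimal price of the rest.

## 6. Limitations and Discussion

We do not determine the exact cost of exceptional polyhedra. The last step of our construction needs a level set to be null-homotopic in a complex of its own dimension. When $r=2$, that level set is a graph and may contain cycles. We do not know whether the formula itself fails there.

For functions without a right inverse, the cost of the image is in general only an upper bound. Our results concern exact representation as $L\to\infty$. They give no convergence rate, and they do not show that training finds these networks.

## 7. Conclusion

Outside the exceptional case, a very deep network pays one unit per dimension of its data. It pays one more unit if the data contains a top-dimensional cycle, and otherwise an explicit fraction of a unit for branching. All other obstructions to embedding cost nothing at leading order.

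## Appendix A. Lower Bounds and Structure of the Weights

Write $s_1\ge s_2\ge\cdots$ for the singular values of $W$, and put $\det_kW=s_1\cdots s_k$. On each linear region, a network expands $k$-dimensional volume by at most $\prod_\ell\det_kW_\ell$.

**Lemma A.1.** *If $f_\theta=\mathrm{id}$ on $X$, then $\prod_\ell\det_rW_\ell\ge1$. If also $H^r(X;\mathbb Z)\ne0$, then $\prod_\ell\det_{r+1}W_\ell\ge c$, where $c>0$ depends only on $X$.*

The second claim adapts the filling argument behind Bendixson-type criteria (Li and Muldowney, 1993).

*Proof.* The first claim holds because $f_\theta$ preserves the volume of an $r$-simplex.

For the second, choose an $r$-simplex whose indicator cochain is not a coboundary. Let $\Delta=\operatorname{conv}(0,e_0,\dots,e_r)\subset\mathbb R^{r+1}$. Send the vertices of the chosen simplex to $e_0,\dots,e_r$ and all other vertices to $0$. This defines a simplicial map $\pi:X\to\partial\Delta$. It pulls the indicator of the facet $[e_0,\dots,e_r]$ back to the chosen cochain, so it is not null-homotopic.

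Extend $\pi$ to a PL map $\mathbb R^d\to\mathbb R^{r+1}$. Let $\hat X$ be the union of the segments from $0$ to the points of $X$. It is a contractible polyhedron of dimension at most $r+1$. If $\pi(f_\theta(\hat X))$ missed an interior point of $\Delta$, radial projection from that point would extend $\pi|_X$ to a map $\hat X\to\partial\Delta$, which is impossible. Hence
$$\operatorname{vol}\Delta\le\operatorname{Lip}(\pi)^{r+1}\operatorname{vol}_{r+1}(\hat X)\prod_\ell\det\nolimits_{r+1}W_\ell .\qquad∎$$

**Lemma A.2.** *For $N\ge3$ there is a function $\Phi\ge0$ of $N$ vectors $u=(u_1,\dots,u_N)$ in any Euclidean space with the following properties.*

1. *$\Phi(u)>0$ exactly when the $u_i$ are nonzero and have distinct directions.*
2. *$\Phi(Fu)\le\Phi(u)$ for every positively homogeneous 1-Lipschitz map $F$.*
3. *$\Phi(Wu)\le s_1^{N+1}s_2^{N-1}\Phi(u)$ for every linear map $W$.*

*Proof.* Let $\omega_{ij}=\sin\min\{\angle(u_i,u_j),\pi/2\}$. Call the pair $ij$ *acute* if $\omega_{ij}<1$. For a multigraph $G$ on $\{1,\dots,N\}$ with degrees at most two, put
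$$\Phi_G=\prod_i|u_i|^2\prod_{ij\in G}\omega_{ij}=\prod_i|u_i|^{2-\deg i}\prod_{ij\in G}|u_i|\operatorname{dist}(u_j,\mathbb R_+u_i).$$
This is zero if $G$ has a loop or some $u_i$ vanishes. Define $\Phi$ as the minimum of the following terms.

- **Type I:** $\Phi_G$, for every partition $G$ of the vertices into paths. Single vertices count as paths.
- **Type II:** $\max\{\Phi_{\bar P\cup Q},\Phi_{P\cup\bar Q}\}$, for every partition into two paths $P,Q$. Here $\bar P$ is $P$ with one more edge joining its ends, possibly a loop or a doubled edge.

Property 1 holds because, for $N\ge3$, one of the two graphs in a type II term has no loop. Property 2 follows from the second expression for $\Phi_G$, since no factor increases.

For property 3 we may assume $\Phi(u)>0$, since otherwise $\Phi(Wu)=0$ by property 1. Suppose $s_2>0$; if it is zero, replace it below by a positive number tending to zero. Write $W=s_2CS_t$. Here $S_t$ stretches the top right singular vector $v$ by $e^t=s_1/s_2$ and fixes $v^\perp$, and $C$ is a contraction. The function $\Phi$ is continuous and homogeneous of degree $2N$. It therefore suffices to show that, for every $u$ with $\Phi(u)>0$, the upper right derivative of $\log\Phi(S_tu)$ at $t=0$ is at most $N+1$.

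Put $c_i=\langle v,u_i\rangle/|u_i|$. The derivative of $\log|S_tu_i|$ is $c_i^2$, and that of $\log|S_tu_i\wedge S_tu_j|$ is at most $1$. So if $G$ has no loop and all its edges are acute,
$$\frac{d}{dt}\log\Phi_G\le|G|+\sum_i(2-\deg i)\,c_i^2,\tag{1}$$
where $|G|$ is the number of edges.

We also use that a pairwise non-acute set of indices has $\sum c_i^2\le2$. Indeed, summing over its members with $c_i>0$,
$$\sum c_i^2\le\Big|\sum c_i\frac{u_i}{|u_i|}\Big|\le\Big(\sum c_i^2\Big)^{1/2},$$
and the same holds for the members with $c_i<0$.

It is enough to bound the derivative of one minimizing term.

*Suppose a type I term is minimal.* Delete its non-acute edges, which leaves its value unchanged, and let $m$ be the resulting number of paths. Ends of different paths are non-acute, since otherwise joining them would lower the value. The bound (1) equals $N-m$ plus the sum of $c_i^2$ over the $2m$ ends, where a single vertex counts twice.

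- If $m=1$, this sum is at most $2$.
- If $m\ge3$, split the ends into two sets, each with one end of every path. The sum is at most $4$.
- If $m=2$, one path has non-acute ends, since otherwise the type II term would be smaller. Three of the four ends are then pairwise non-acute, and the sum is at most $3$.

In each case (1) is at most $N+1$.

*Suppose no type I term is minimal.* Take a minimal type II term. If $\bar P$ had a non-acute edge, deleting it would express $\Phi_{\bar P\cup Q}$ as a type I term, which would then be minimal. The same holds for $\bar Q$. Hence each of the two graphs either has a loop or has $N-1$ acute edges. In the first case its term vanishes identically, and in the second case (1) is at most $N+1$. ∎

**Proof of Theorem 4.1.** As in Jacot (2023b) and Wen and Jacot (2024), we use the inequality
$$s^2\ge(s-\lambda)^2+\lambda^2+2\lambda^2\log(s/\lambda)\qquad(s,\lambda>0).\tag{2}$$

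Suppose first that $D_X=I_k$. Apply (2) with $\lambda=1$ to the top $k$ singular values of each $W_\ell$, and let $U_\ell,V_\ell$ consist of the corresponding singular vectors. Lemma A.1 bounds the sum of the logarithms from below, which proves the claim.

Now let $D_X=D_{r,N}$ with $N\ge3$. Take an $(r-1)$-simplex that lies in $N$ simplices of dimension $r$. Let $E_0$ be its direction space, and let $u_1,\dots,u_N\perp E_0$ be the unit vectors pointing into these simplices. Choose a generic point $x_0$ of the face. Every pre-activation is then either nonzero at $x_0$ or identically zero on the face near $x_0$.

The one-sided derivative of $f_\theta$ at $x_0$ is
$$W_L\circ\sigma_{L-1}\circ W_{L-1}\circ\cdots\circ\sigma_1\circ W_1,$$
where each coordinate of $\sigma_\ell$ is the identity, zero or a ReLU. It fixes $E_0$ pointwise and fixes every $u_i$.

Put $E_\ell=\sigma_\ell(W_\ell E_{\ell-1})$. By the choice of $x_0$, the ReLU coordinates vanish on $W_\ell E_{\ell-1}$. Hence $\sigma_\ell$ is a linear contraction on this subspace, and $\sigma_\ell(e+y)=\sigma_\ell(e)+\sigma_\ell(y)$ for every $e$ in it. It follows that $\sigma_\ell$ induces a positively homogeneous 1-Lipschitz map between the quotients by $W_\ell E_{\ell-1}$ and by $E_\ell$.

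Let $\bar W_\ell$ be the linear map induced by $W_\ell$ between the quotients by $E_{\ell-1}$ and by $W_\ell E_{\ell-1}$. Preservation of volume on $E_0$ and Lemma A.2 give, respectively,
$$\prod_\ell\det\nolimits_{r-1}(W_\ell|_{E_{\ell-1}})\ge1,\qquad\prod_\ell s_1(\bar W_\ell)^p\,s_2(\bar W_\ell)^{1-p}\ge1.\tag{3}$$

In suitable orthonormal bases, $W_\ell$ is block triangular with diagonal blocks $W_\ell|_{E_{\ell-1}}$ and $\bar W_\ell$. Replace the singular values of the first block by $1$, replace the top two of the second by $A$ and $a$, and set everything else to zero. The result has the form $U_\ell D_XV_\ell^\top$.

Apply (2) to the replaced values and sum over $\ell$. Since $A^pa^{1-p}=1$,
$$A^2\log(s_1/A)+a^2\log(s_2/a)=\rho_N\log(s_1^ps_2^{1-p}).$$
By (3), the logarithmic terms have a nonnegative total. This proves the claim with $C=0$. ∎

Theorem 4.1 contains all the lower bounds of Theorem 3.1.

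## Appendix B. Programs and Gluing

A *block* is a sequence of maps $(F_T)_{T\in\mathbb N}$ computed by networks of one fixed architecture, with weights $O(1)$ and biases $e^{O(T)}$. We drop the index $T$. Fixed PL maps and multiplications by bounded scalars are blocks. Blocks can be composed and run in parallel. They can also be *conjugated* to $y\mapsto\eta F(y/\eta)$ for $0<\eta\le e^{O(T)}$, since this only rescales the biases.

Fix a diagonal matrix $D$ with entries in $(0,\sqrt2]$. A *$\delta$-program* of length $q\ge1$ is a sequence of maps
$$P=e^{\delta qT}\,F_q\circ H_q^{\,T}\circ F_{q-1}\circ\cdots\circ H_1^{\,T}\circ F_0,\qquad H_i=\operatorname{diag}(D,S_i).$$
The $F_i$ are blocks, and the $S_i$ are fixed positive diagonal matrices, possibly empty, with $\|S_i\|_F\le\delta$. We call the matrix power $H_i^{\,T}$ a *holding step*. The coordinates on which $D$ acts form the *carrier*, and the others are *side channels*.

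A polyhedron is *$D$-storable* if, for every $\delta>0$, some $\delta$-program is the identity on it for all large $T$. A polyhedron that embeds in a $D$-storable one is $D$-storable. Every polyhedron in $\mathbb R^k$ is $I_k$-storable.

We use four rules.

1. Compositions of $\delta$-programs with each other and with blocks are $\delta$-programs. To see this, move the scalar factors to the left by conjugating blocks.
2. Replacing $T$ by $kT$ multiplies the length by $k$. So finitely many programs can be given a common length.
3. Multiplying a $\delta$-program of length $q$ by a scalar in $(0,e^{\delta'qT}]$ gives a $(\delta+\delta')$-program.
4. By changing biases only, we may arrange that the input $0$ produces the signal $0$ at every holding step. We then call the program *centered*.

**Lemma B.1.** *If $X\subset\mathbb R^d$ is $D$-storable, then $\limsup_L R(\mathrm{id};X,L)/L\le\|D\|_F^2$.*

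*Proof.* Realize each holding step by $T$ layers. Realize the factor $e^{\delta qT}$ by $\lceil\delta qT\rceil$ layers, each multiplying by at most $e$. Switch off unwanted ReLUs as in Remark 2.1. The resulting network has depth at least $qT$ and squared weight norm at most
$$qT\big(\|D\|_F^2+\delta^2+e^2d\,\delta\big)+C,$$
where $C$ is independent of $T$.

Fix a large $T$ with $C\le\delta qT$. Repeat this network to reach any large depth, padding with boundedly many identity layers. Its biases are bounded, so Remark 2.1 makes them negligible. Finally let $\delta\to0$. ∎

The next lemma is the main tool. Moving a cut so that each point rarely meets it is in the spirit of the shifted covers of dimension theory (Ostrand, 1965). Below, "null-homotopic in $Y'$" includes the requirement $Y'\neq\emptyset$.

**Lemma B.2 (gluing).** *Let $\psi:X\to\mathbb R$ be PL and let $t<t'$. Assume the following.*

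- *The set $\{\psi\le t'\}$ is $D$-storable.*
- *For every $\tau\in(t,t')$, the set $\{\psi\ge\tau\}$ embeds in a $D$-storable polyhedron $Y$ in such a way that $\{\psi=\tau\}$ is null-homotopic in $Y\setminus\{\psi>\tau\}$.*

*Then $X$ is $D$-storable.*

*Proof.* We may assume $X\subset[0,1]^d$. Fix $\delta\le1/4$, put $s=\delta/\sqrt{d+2}$, and choose an integer $J\ge(1+\log(1/s))/\delta$. The program has $J$ rounds. Each round uses five thresholds $\tau_0<\dots<\tau_4$ in $(t,t')$, and its $\tau_4$ is the $\tau_0$ of the next round.

**The data of a round.** Take $\tau\in(\tau_3,\tau_4)$ and the corresponding $Y$, translated so that the null-homotopy ends at $0\in Y$. We construct a PL map $g:X\to Y$ such that:

- $g$ is the given embedding on $\{\psi\ge\tau\}$;
- $g=0$ on $\{\psi\le\tau_3\}$;
- $g(\{\psi\le\tau\})$ is disjoint from $g(\{\psi\ge\tau_4\})$.

The prescribed map on $\{\psi=\tau\}\cup\{\psi\le\tau_3\}$ is null-homotopic in $Y\setminus\{\psi>\tau\}$. By the homotopy extension property, it extends continuously over $\{\psi\le\tau\}$ with values in that set. The compact image of this extension has positive distance from $\{\psi\ge\tau_4\}$. A sufficiently close relative PL approximation (Zeeman, 1964) gives $g$.

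For $i=0,1,2$, let $\chi_i:X\to[0,1]$ be PL, equal to $0$ on $\{\psi\le\tau_i\}$ and to $1$ on $\{\psi\ge\tau_{i+1}\}$. With the minimum taken coordinatewise, put
$$\bar x=\min\{x,\chi_0(x)\},\qquad G(x)=\big(g(x),\bar x,\chi_1(x),\chi_2(x)\big).$$
Then $G$ vanishes on $\{\psi\le\tau_0\}$.

Let $G'$ be the corresponding map for the next round, with $G'=0$ after the last round. It vanishes on $\{\psi\le\tau_4\}$, so it is constant on the fibers of $g$. Thus $G'=h\circ g$ for a map $h$ on $g(X)$, which is PL because its graph is a polyhedron. This map vanishes outside the compact set $g(\{\psi\ge\tau_4\})$, which does not contain $0$. We can therefore extend $h$ to a PL map on the ambient space that vanishes near $0$.

Choose $\delta$-programs for $\{\psi\le t'\}$ and for the $J$ polyhedra $Y$, all of one length $q$. Put
$$\mu=s^{qT},\qquad\varepsilon=\mu e^{-qT}.$$
We show that a $2\delta$-program of length $q$ maps $(\varepsilon x,G(x))$ to $(\varepsilon x,G'(x))$.

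**Sharing the carrier.** Let $P^+$ be the program for $Y$, run on $g(x)$. Let $P^-$ be the program for $\{\psi\le t'\}$, conjugated by $\varepsilon$ and run on $\varepsilon x$. Center both. Each keeps its own side channels. Keep $\bar x,\chi_1,\chi_2$ in $d+2$ further side channels of weight $s$. The side channels have total norm at most $\sqrt3\,\delta$.

Let $\operatorname{clip}$ truncate every coordinate to the interval $[-\mu(1-\chi_2),\mu(1-\chi_2)]$. It is computed by a block, because the stored $\chi_2$ has been multiplied by a known factor that is at least $\mu$.

At each holding step the two programs propose carrier values $u^+$ and $u^-$. Feed $u^++\operatorname{clip}(u^-)$ into a single carrier. If $c$ is its value after the step, pass $\operatorname{clip}(c)$ to $P^-$ and $c-\operatorname{clip}(c)$ to $P^+$. Let $y^+$ and $y^-$ be the final outputs. For large $T$, the following hold uniformly in $x$.

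- If $\psi(x)\ge\tau_3$, then $\operatorname{clip}=0$. So $P^+$ runs undisturbed and $y^+=g(x)$.
- If $\psi(x)\le\tau_3$, the two inputs are $0$ and $\varepsilon x$. The programs are centered, blocks have bounded Lipschitz constants, and $\|H_i\|_{\mathrm{op}}\le e^{1/2}$. So all their signals at the holding steps are $O(\varepsilon e^{qT/2})=o(\mu)$. Since $P^+(0)=0$, we also get $y^+=O(\varepsilon e^{(1/2+\delta)qT})=o(1)$.
- If $\psi(x)\le\tau_2$, then in addition $\chi_2=0$, so clipping does not change these signals. Hence $P^+$ stays at zero, $P^-$ runs undisturbed, and $y^-=\varepsilon x$.

The first two cases give $h(y^+)=G'(x)$ on all of $X$. We also have, coordinatewise,
$$\varepsilon x=\max\big\{\min\{y^-,\varepsilon(1-\chi_1)\},\ \varepsilon\bar x\big\}.$$
Indeed, the second entry is always at most $\varepsilon x$. So is the first, because $y^-=\varepsilon x$ for $\psi\le\tau_2$ and $\chi_1=1$ for $\psi\geq\tau_2$. The first entry equals $\varepsilon x$ for $\psi\le\tau_1$, and the second does for $\psi\ge\t_1$, where $\t_1=\tau_1$. This formula is a block, since $\varepsilon\le\mu$. The round is complete.

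**Conclusion.** Start with the block $x\mapsto(\varepsilon x,G(x))$ and run the $J$ rounds. This gives a $2\delta$-program of length $Jq$ with output $\varepsilon x$. By the choice of $J$, we have $1/\varepsilon\le e^{\delta JqT}$. Rule 3 gives a $3\delta$-program for the identity. ∎

**Lemma B.3 (coning).** *If $Y$ is $D$-storable, then the cone over $Y$ is $\operatorname{diag}(D,1)$-storable.*

*Proof.* Take a $\delta$-program of length $q$ for $Y$. Choose $\eta=e^{-CT}\le 1$ so that $\eta b$ is bounded for each of its biases $b$. Carry $t$ in the new carrier coordinate and replace each bias $b$ by $t\eta b$, which requires only bounded weights. By homogeneity, this gives a $\delta$-program fixing $(t,\eta ty)$ for all $t\ge0$ and $y\in Y$.

Map $(t,ty)$ to $(t,\eta ty)$ and run this program $J\ge C/(\delta q)$ times. Then multiply $t$ by $\eta$ and undo the common factor $\eta$ by rule 3. ∎

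**Lemma B.4 (stars).** *The star $\{te_i:0\le t\le1,\ 1\le i\le N\}$ is $D_{1,N}$-storable.*

*Proof.* For $N=2$ the star embeds in $\mathbb R$, so let $N\ge3$. In round $i$, put $u=\sum_{j\ne i}y_j$ and $w=\sum_{j\ne i}jy_j$. Either $y_i=0$ or $u=w=0$.

Feed $(u-y_i,\ w)$ to the carrier. After one holding step, taking positive and negative parts recovers $A^Tu$, $A^Ty_i$ and $a^Tw$. Next feed $(a^Tw-A^Ty_i,\ A^Tu)$ to the carrier. After a second holding step we recover
$$A^{2T}y_i,\qquad(Aa)^Tu,\qquad(Aa)^Tw .$$
For $j\ne i$, the homogeneous formula $y_j=\sigma(u-|w-ju|)$ now yields $(Aa)^Ty_j$.

These formulas hold on the unbounded star, so the rounds can be composed. After rounds $i=1,\dots,N$, every coordinate has been multiplied by $(A^{N+1}a^{N-1})^T=1$. ∎

## Appendix C. Upper Bounds

We use the following observation three times.

$(*)$ *Let $K$ be a complex of dimension at most $r$, with $r\ge1$. Any subcomplex of a subdivision of $K$ that misses a point of each $r$-simplex of $K$ is peelable.*

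Indeed, take a nonempty set of its $r$-simplices, and an $r$-simplex of $K$ that contains one of them. The set does not fill this simplex. Some interior facet therefore separates a member of the set from a non-member, and this facet lies in no other member.

**Lemma C.1.**

*(a) If all cones in $\mathcal P(r,N)$ are $D$-storable, then so are all its peelable members.*

*(b) If all cones of dimension at most $r$ are $I_{r+1}$-storable, then so are all polyhedra of dimension at most $r$.*

*Proof.* Let $K$ be a triangulation with vertex set $S$, chosen to be peelable in case (a). Use the cubical model
$$X=\{y\in[0,1]^S:\operatorname{supp}y\in K,\ \max_vy_v=1\}.$$
It is PL homeomorphic to $|K|$ by the map that sends the barycenter of each simplex to its indicator vector.

Choose a filtration by subcomplexes $\emptyset=K_0\subset\dots\subset K_m=K$. In case (b), add one simplex $\varphi$ at a time. In case (a), reverse the peeling. Each step then adds either one simplex $\varphi$ of dimension less than $r$, or an $(r-1)$-simplex $\varphi$ together with an $r$-simplex $\varphi\cup\{w\}$.

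Choose $1>t_0>\dots>t_m>0$ and let
$$X_i=\big\{y\in X:\{v:y_v>t_i\}\in K_i\big\}.$$
Then $X_0=\emptyset$ and $X_m=X$. Assuming that $X_{i-1}$ is storable, we apply Lemma B.2 to $X_i$, with $\psi(y)=\min_{v\in\varphi}y_v$ and the interval $(t_i,t_{i-1})$. Its first hypothesis holds because $\{\psi\le t_{i-1}\}\subset X_{i-1}$.

For the second hypothesis, fix $\tau\in(t_i,t_{i-1})$ and put $k=\dim\varphi$. Write $y=(u,z)$, where $u$ consists of the coordinates in $\varphi$. Define
$$B=\{u\in[\tau,1]^\varphi:\max u=1\},\qquad\partial B=\{u\in B:\min u=\tau\},$$
$$Z_t=\{z\in[0,t]^{S\setminus\varphi}:\varphi\cup\operatorname{supp}z\in K\}.$$
Projecting along $(1,\dots,1)$ and rescaling embeds the $k$-dimensional set $B$ in $[-1,1]^k$.

*One simplex is added.* In this case $\varphi$ is maximal in $K_i$, so
$$\{\psi\ge\tau\}=B\times Z_{t_i},\qquad\{\psi=\tau\}=\partial B\times Z_{t_i}.$$
Take $Y=[-1,1]^k\times Z_1$. It is a cone, and a rescaled copy of it embeds in $B\times Z_{t_i}\subset X$. So it is storable.

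If $Z_1=\{0\}$, replace $Z_1$ by $[0,1]$. Then $Y$ is a $(k+1)$-cube. It is again storable, because $k<r$ in case (a) and $k\le r$ in case (b).

Choose $z_*\in Z_1\setminus Z_{t_i}$. To contract the level set, first move $z$ to $z_*$ inside the contractible set $Z_1$, keeping $u\in\partial B$ fixed. Then contract $u$ inside the cube. This homotopy avoids $\{\psi>\tau\}$.

*A pair is added.* Take $Y=\{\psi\ge\tau\}$. It lies in the closed star of $\varphi$, which is a cone, so it is storable. The level set is
$$\Big(\partial B\times\big(Z_{t_i}\cup[0,1]e_w\big)\Big)\ \cup\ \Big(\{u\in[\tau,1]^\varphi:\min u=\tau\}\times\{e_w\}\Big).$$
It is contractible in itself. First retract the tree $Z_{t_i}\cup[0,1]e_w$ to $e_w$, and then move $u$ linearly to $(\tau,\dots,\tau)$. ∎

**Proposition C.2.** *Every polyhedron of dimension at most $r$ is $I_{r+1}$-storable. Every peelable member of $\mathcal P(r,N)$ is $D_{r,N}$-storable.*

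*Proof.* The first claim holds for $r=0$, because finite sets embed in $\mathbb R$. It follows for all $r$ by induction, using Lemmas B.3 and C.1(b).

We also prove the second claim by induction on $r$. By Lemma C.1(a), it suffices to treat cones. For $r=1$ this is Lemma B.4.

Let $r\ge2$, and consider a cone in $\mathcal P(r,N)$. Its base $Y$ belongs to $\mathcal P(r-1,N)$. Let $m$ be the number of $(r-1)$-simplices in a triangulation of $Y$. If $m=0$, then $Y$ is peelable and Lemma B.3 applies.

Otherwise fix $\delta<1$, put $s=\delta/\sqrt m$, and choose $J\ge\log(1/s)/\delta$. Subdivide $Y$ so that each of these $m$ simplices has $J$ interior vertices. Let $S_j$ consist of the $j$-th interior vertex of each of them. The sets $S_1,\dots,S_J$ are disjoint. If $K$ is the subdivision, the cone has the model
$$\Gamma=\Big\{y\ge0:\operatorname{supp}y\in K\cup\{\emptyset\},\ \sum_vy_v\le1\Big\}.$$
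This set is preserved when any coordinate is decreased.

Let $Y_j$ be the subcomplex of $K$ spanned by the vertices outside $S_j$. It is peelable by $(*)$. By induction and Lemma B.3, the cone over $Y_j$ is $D_{r,N}$-storable. Choose $\delta$-programs of one length $q$ for these $J$ cones.

In round $j$, run the $j$-th program on the coordinates outside $S_j$. Keep the $m$ coordinates in $S_j$ in side channels of weight $s$. This gives a $2\delta$-program on $\Gamma$ that multiplies the coordinates in $S_j$ by $\mu=s^{qT}$ and fixes the others.

After all $J$ rounds, each coordinate has been multiplied by $\mu$ at most once. Multiply the untouched coordinates by $\mu$ as well. Since $1/\mu\le e^{\delta JqT}$, rule 3 gives a $3\delta$-program for the identity. ∎

**Proof of Theorem 3.1.** The lower bounds were proved in Appendix A. The first claim of Proposition C.2 and Lemma B.1 give the upper bound $r+1$. This settles the case $H^r(X;\mathbb Z)\ne0$. It also gives the statement about exceptional polyhedra, since $2-\rho_3<0.12$.

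It remains to show that a non-exceptional $X$ with $H^r(X;\mathbb Z)=0$ is $D_{r,N}$-storable.

If $r=1$, then $X$ is a forest and is peelable. If $N=2$, a nonempty set of $r$-simplices violating peelability would be a nonzero cycle modulo $2$. This contradicts $H^r(X;\mathbb Z)=0$ by the universal coefficient theorem. If $r=2$ and $N\ge3$, then $X$ is peelable by assumption. Proposition C.2 covers all these cases.

Now let $r\ge3$. Define $\psi$ to be $0$ at the barycenters of simplices of dimension at most $r-2$, and $1$ at the other barycenters. Extend it linearly on the barycentric subdivision. For $0<\tau<1$, put
$$X^-=\{\psi\le\tau\},\qquad X^+=\{\psi\ge\tau\},\qquad\Sigma=\{\psi=\tau\},$$
and subdivide further so that these are subcomplexes. Both $X^-$ and $X^+$ are peelable by $(*)$.

The set $X^-$ deformation retracts onto the $(r-2)$-skeleton $\{\psi=0\}$. The set $X^+$ deformation retracts onto the graph $\{\psi=1\}$. Since $r\ge3$, neither has cohomology in degree $r-1$. The integral Mayer–Vietoris sequence
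$$H^{r-1}(X^-)\oplus H^{r-1}(X^+)\longrightarrow H^{r-1}(\Sigma)\longrightarrow H^r(X)$$
therefore gives $H^{r-1}(\Sigma;\mathbb Z)=0$.

Let $Z$ be $\Sigma$ with a cone attached over its $(r-2)$-skeleton. It has dimension $r-1$. Collapsing the cone shows that $Z$ is homotopy equivalent to a finite wedge of $(r-1)$-spheres. Thus $Z$ is $(r-2)$-connected and $\pi_{r-1}(Z)$ is free abelian of finite rank.

We apply the Hopf–Whitney theorem (Whitehead, 1978, Chapter V). For $k\ge2$, it identifies the homotopy classes of maps from a $k$-dimensional complex $\Sigma$ to a $(k-1)$-connected space $Z$ with $H^k(\Sigma;\pi_k(Z))$. Here $k=r-1$ and this group vanishes. Hence the inclusion $\Sigma\to Z$ is null-homotopic.

Put $Y=X^+\cup_\Sigma Z$. It has exactly the same $r$-simplices as $X^+$. So it is a peelable member of $\mathcal P(r,N)$, and it is storable by Proposition C.2. Moreover $\Sigma$ is null-homotopic in $Y\setminus\{\psi>\tau\}=Z$. Since $\{\psi\le2/3\}$ is also storable, Lemma B.2 applies with the interval $(1/3,2/3)$. ∎

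## Appendix D. CNNs with Pooling

We prove Theorem 5.1. Write $\gamma_t=|\tilde m_t|^{-2}$.

**Lower bound.** We may assume $\|\theta\|^2=O(L)$. Put $B_\ell=MW_\ell$ for $\ell<L$, and $B_L=W_L$. These are the weights of a fully connected network computing the identity on $X$. By Theorem 4.1,
$$\sum_\ell\|B_\ell\|_F^2\ge\kappa(X)L-C .$$

Let $B_\ell^{(t)}$ be the block of $B_\ell$ at frequency $t$, and put $\beta_\ell=\max_{2t\ne0}\|B_\ell^{(t)}\|_{\mathrm{op}}$. The blocks at $t$ and $-t$ are complex conjugates. So for $\ell<L$,
$$\|W_\ell\|_F^2=\sum_t\gamma_t\|B_\ell^{(t)}\|_F^2\ge\|B_\ell\|_F^2+2(\gamma_1-1)\beta_\ell^2+\sum_{t\ne0}(\gamma_t-\gamma_1)\|B_\ell^{(t)}\|_F^2.\tag{4}$$

Fix $x\in X$. Then $x\ne\mathsf T_2x$, because $n\ge3$. By equivariance, $\alpha_\ell(x)-\alpha_\ell(\mathsf T_2x)$ is supported on the frequencies with $2t\ne0$. The ReLU is 1-Lipschitz and the network fixes both inputs, so $\prod_{\ell\le L}\beta_\ell\ge1$.

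Since $\beta_L^2=O(L)$, inequality (2) gives $\sum_{\ell<L}\beta_\ell^2\ge L-O(\log L)$. Summing (4) proves the lower bound. Together with the matching upper bound, the last term of (4) gives the statement about the other frequencies.

**Upper bound.** Every equivariant PL map is computed by a CNN without pooling (Wen and Jacot, 2024, "Bounded depth" lemma). Multiplying the hidden weights by $M^{-1}$ compensates for pooling.

Since the shifts of $X$ are disjoint, a fixed CNN maps $\mathsf T_jx$ to the coordinates of $x$, each held in a constant channel, together with a marker channel $e_j\in\mathbb R^n$. Another fixed CNN inverts this map.

On constant channels, a fully connected layer $W$ is simulated by $W\otimes\frac1n\mathbf1\mathbf1^\top$, which has the same Frobenius norm. Simulate in this way the network of Lemma B.1, for a $\delta$-program with $D=D_X$. In the blocks and the final amplification, carry the marker at cost $\sum_t\gamma_t$ per layer.

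Because $r\ge3$, the matrix $D_X$ has two entries equal to $1$. Let $\xi_1,\xi_2$ be the corresponding carrier values. Before each holding step, merge them with the marker into the single channel
$$\mathsf T_j\Big((1+\xi_1)\cos\tfrac{2\pi i}{n}+\xi_2\sin\tfrac{2\pi i}{n}\Big)_{i\in\mathbb Z/n}.$$
Shifts rotate this plane by multiples of $2\pi/n$. For $\xi$ in a small fixed square around $0$, the merging map is therefore an equivariant embedding. It and its inverse are computed by CNNs independent of $T$.

For fixed $T$, conjugating the program by a small constant puts $\xi$ in this square. The corresponding rescaling is done only once, outside all repetitions of the program.

The merged channel is held by $M^{-1}$ times the projection onto the frequencies $\pm1$, with a bias keeping it positive. This costs $2\gamma_1$ per layer, in place of $2$. One run therefore has squared weight norm at most
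$$qT\big(\kappa(X)-2+2\gamma_1+O(\delta)\big)+C .$$
Here $C$ is independent of $T$, and the constant in $O(\delta)$ depends only on $X$ and $M$. Repeating the run as in Lemma B.1 and letting $\delta\to0$ completes the proof. ∎
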